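\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]

\title{Reducing generalised Sudoku to the Hamiltonian cycle problem\\ by a counting argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haythorpe reduced generalised Sudoku with $N$ symbols, where $N\ge4$ is a perfect square, to the Hamiltonian cycle problem on a sparse graph with $O(N^3)$ vertices. A simpler proof of this result is given. Each constraint is represented by one directed cycle, and correctness follows from one use of the pigeonhole principle. The graph has $3N^3+N^2$ vertices and at most $7N^3$ directed edges, and its Hamiltonian cycles are in bijection with the solutions of the puzzle. An undirected version and a rule for reading off the solution are included. The same count also gives a short proof of Haythorpe's theorem for his own graph, once a misprint in its edge list is corrected.
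\end{abstract}

\section{Introduction}\label{sec-intro}

An instance of the \emph{generalised Sudoku problem} is an $N\times N$ grid, divided into $N$ square \emph{blocks} of side $\sqrt N$, in which some cells hold fixed numbers. Throughout, $N\ge4$ is a perfect square. Call each row, column and block a \emph{unit}. A \emph{valid solution} fills the remaining cells so that each of $1,\dots,N$ occurs exactly once in every unit. Yato and Seta \cite{yato} proved that deciding whether a valid solution exists is NP-complete.

Sudoku has been formulated in constraint programming \cite{simonis}, as a satisfiability problem \cite{lynce} and as an integer program \cite{bartlett}. Haythorpe \cite{haythorpe} converted it to the \emph{Hamiltonian cycle problem} (HCP), which asks whether a graph has a cycle passing exactly once through every vertex. He built a directed graph with $O(N^3)$ vertices and edges. His main theorem \cite[Theorem 3.1]{haythorpe} says that each of its Hamiltonian cycles encodes a valid solution of the blank grid, and that every valid solution is so encoded. Fixed numbers are then imposed by deleting edges. The graph holds two copies of the puzzle, and the proof follows a cycle through three phases under two provisional assumptions, which are examined afterwards.

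In this manuscript the tracing is replaced by a count: if a cycle must enter $m$ disjoint sets and has only $m$ opportunities to do so, then it covers each set in one unbroken stretch. This allows a much plainer graph, which is defined in Section~\ref{sec-conversion} and proved correct in Section~\ref{sec-explanation}. Sections~\ref{sec-size}--\ref{sec-reading} treat size, undirected graphs, fixed numbers and decoding. Since Haythorpe's theorem is literally a statement about his particular graph, Section~\ref{sec-original} proves that statement as well. Neither proof depends on the other or on any cited result. The size-reduction heuristics and solver experiments of \cite{haythorpe} are not revisited.

The ingredients have precedents among other conversions. Noon and Bean \cite{noonbean} transform the generalised travelling salesman problem by making each cluster a directed cycle and shifting its outgoing edges, so that the exit records the entry. They use large edge weights to force a single visit to each cluster. The rings below are their device, with the count taking the place of the weights. Cycles whose entry determines their exit also occur in Haythorpe's graph and in a hardness proof of Jacob, W{\l}odarczyk and Zehavi \cite{jwz}. Another route from Sudoku to HCP is to write the puzzle as an exact cover problem and apply the textbook reduction \cite[Chapter 7]{lp}. That reduction also uses a chain of choices, but it coordinates them with exclusive-or gadgets, which are not needed here.

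\section{Conversion to HCP}\label{sec-conversion}

We begin with the blank grid, and number its cells $1,\dots,N^2$. The directed graph $G$ is built from the following disjoint pieces.

\begin{itemize}
\item A \emph{cell vertex} $p_q$ for each cell $q$. We write $p_{N^2+1}=p_1$.
\item A \emph{ring} $Z(U,k)$ for each unit $U$ and each number $k\in\{1,\dots,N\}$. This is a directed cycle of length $N$ whose vertices are labelled by the cells of $U$, in any order.
\end{itemize}

There are $3N^2$ rings. For $q\in U$, let $Z_q(U,k)$ be the path that starts at the vertex of $Z(U,k)$ labelled $q$ and follows the ring until it has visited all $N$ vertices. For each number $k$ and each cell $q$, lying in row $R$, column $C$ and block $B$, add the four edges shown as arrows in the path
\[
P(q,k):\qquad p_q\;\to\;Z_q(R,k)\;\to\;Z_q(C,k)\;\to\;Z_q(B,k)\;\to\;p_{q+1}.
\]
Call these edges \emph{links}. This completes $G$. Every ring vertex is the last vertex of exactly one path $Z_q(U,k)$, so \emph{exactly one link leaves each ring vertex}.

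\section{Explanation of the conversion}\label{sec-explanation}

Let $S$ be any filling of the grid, valid or not, and write $S(q)$ for the number in cell $q$. Let $H_S$ be the closed walk that follows $P(1,S(1)),\dots,P(N^2,S(N^2))$ in turn.

\begin{theorem}\label{thm-main}
The map $S\mapsto H_S$ is a bijection from the valid solutions of the blank grid to the Hamiltonian cycles of $G$.
\end{theorem}

\begin{proof}
The walk $H_S$ visits each cell vertex once, and visits each vertex of $Z(U,k)$ as often as $k$ occurs in $U$. Hence $H_S$ is a Hamiltonian cycle if and only if $S$ is valid. Its edge out of $p_q$ determines $S(q)$, so the map is injective.

Now let $H$ be any Hamiltonian cycle. The cell vertices cut $H$ into $N^2$ paths. By the direction of the links, each of these paths passes through exactly three rings: a row ring, then a column ring, then a block ring. All $3N^2$ rings must be entered, so each is entered exactly once. Therefore, on entering a ring, $H$ visits all of its vertices and then takes the only link available. It follows that the path beginning with the first edge of $P(q,k)$ is $P(q,k)$ itself. Every edge out of $p_q$ is such a first edge, so $H=H_S$ for some filling $S$, and $S$ is valid by the first paragraph.
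\end{proof}

\section{Size of the blank instance}\label{sec-size}

The graph $G$ has $3N^3+N^2$ vertices, $3N^3$ ring edges and $4N^3$ links. It can be listed with $O(N^3)$ operations on indices.

An undirected instance is obtained by the standard conversion \cite{karp}. Replace each vertex $v$ by a path $v^-v^0v^+$, and each directed edge $u\to v$ by the edge $u^+v^-$. Since $v^0$ has degree two, a Hamiltonian cycle contains every path $v^-v^0v^+$. Its other edges join plus vertices to minus vertices, so exactly one of its two orientations traverses all these paths from minus to plus. The Hamiltonian cycles of the two graphs are thus in bijection.

The undirected graph has average degree less than $26/9$. The table compares the sizes with those in \cite[Section 4]{haythorpe}, using the smaller of the two undirected graphs given there.

\begin{center}
\small
\begin{tabular}{llll}
\hline
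 & Vertices & Edges & For $N=9$\\
\hline
Directed, \cite{haythorpe} & $6N^3+5N^2+2N+2$ & $19N^3+2N^2+2N+2$ & $4799$; $14033$\\
Directed, here & $3N^3+N^2$ & $7N^3$ & $2268$; $5103$\\
Undirected, \cite{haythorpe} & $16N^3+15N^2+6N+6$ & $29N^3+12N^2+6N+6$ & $12939$; $22173$\\
Undirected, here & $9N^3+3N^2$ & $13N^3+2N^2$ & $6804$; $9639$\\
\hline
\end{tabular}
\end{center}

\section{Imposing fixed numbers}\label{sec-fixed}

If cell $q$ holds the fixed number $k$, delete the first edge of $P(q,m)$ for each $m\ne k$. The cycle $H_S$ survives these $N-1$ deletions exactly when $S(q)=k$. Once this is done for every fixed cell, Theorem~\ref{thm-main} gives a bijection between the solutions of the puzzle and the remaining Hamiltonian cycles. Every Sudoku instance is therefore reduced in polynomial time to an instance of HCP, directed or undirected, with $O(N^3)$ vertices and edges and the same number of solutions.

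\section{Reading the Sudoku solution off a Hamiltonian cycle}\label{sec-reading}

For each cell $q$, the vertex after $p_q$ on the cycle lies in some ring $Z(R,k)$. Write $k$ in cell $q$. In the undirected graph, use the neighbour of $p_q^+$ on the cycle other than $p_q^0$.

\section{Applying the count to Haythorpe's graph}\label{sec-original}

The reduction is now complete. This section shows that the same count proves the theorem for the graph $G'$ of \cite{haythorpe}. Its vertices are
\[
s,\ f,\ b_{ak},\ r_{ik},\ c_{jk},\ t_i,\ d_j,\ v_{ij},\ w_{ij},\ x_{ijkl},\ y_{ijkl}
\qquad(1\le a,i,j,k\le N,\ \ 1\le l\le3).
\]
The $b_{ak}$ are called \emph{block vertices}. Call $X_{ijk}=(x_{ijk1},x_{ijk2},x_{ijk3})$ and $Y_{ijk}=(y_{ijk1},y_{ijk2},y_{ijk3})$ the \emph{triples} of cell $(i,j)$, with $k$ read modulo $N$. In each triple, the middle vertex is joined in both directions to the other two.

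Let $b'_{ak}$ be the term after $b_{ak}$ in the list $b_{11},\dots,b_{1N},b_{21},\dots,b_{NN},r_{11}$, and put $r_{N+1,1}=c_{11}$ and $c_{N+1,1}=f$. The remaining edges are as follows, for all $i,j,k$, where $a$ is the block containing $(i,j)$.

\begin{enumerate}
\item[(A)] $x_{ijk3}\to x_{i,j,k+1,1}$ and $y_{ijk3}\to y_{i,j,k+1,1}$.
\item[(B)] $b_{ak}\to x_{i,j,k+1,1}$, \ $x_{i,j,k-1,3}\to y_{i,j,k+1,1}$ and $y_{i,j,k-1,3}\to b'_{ak}$.
\item[(C)] $r_{ik}\to x_{ijk3}$, \ $x_{ijk1}\to v_{ij}$, \ $c_{jk}\to y_{ijk3}$ and $y_{ijk1}\to w_{ij}$.
\item[(D)] $v_{ij}\to r_{ik}$, \ $v_{ij}\to t_i\to r_{i+1,1}$, \ $w_{ij}\to c_{jk}$, \ $w_{ij}\to d_j\to c_{j+1,1}$ and $f\to s\to b_{11}$.
\end{enumerate}

One misprint has been corrected. The edge list in the arXiv version of \cite{haythorpe} joins $y_{i,j,N-1,3}$ to $r_{11}$ only for $(i,j)=(N,N)$, and sends the other cells of the last block to an undefined vertex $b_{N+1,1}$. Omitting those edges would force the number $N$ into cell $(N,N)$. Items (5c) and (6c) in Section 5 of that paper show that they are meant to go to $r_{11}$, as in (B).

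\begin{theorem}[Haythorpe]\label{thm-original}
A Hamiltonian cycle of $G'$ uses, for each cell $(i,j)$, exactly one edge of the form $b_{ak}\to x_{i,j,k+1,1}$, and setting $S(i,j)=k$ gives a valid solution. Every valid solution arises in this way.
\end{theorem}

\begin{proof}
Let $H$ be a Hamiltonian cycle. The middle vertex of a triple has only two neighbours, so $H$ runs through each triple consecutively, either \emph{forwards} $(1,2,3)$ or \emph{backwards} $(3,2,1)$. A backward triple is entered and left by edges of type (C). In particular, $X_{ijk}$ is backward if and only if it is followed by $v_{ij}$. Since $v_{ij}$ can only follow an $X$-triple of its own cell, each cell has exactly one backward $X$-triple. Likewise, using $w_{ij}$, it has exactly one backward $Y$-triple.

Let $F_{ij}$ be the union of the $2N-2$ forward triples of cell $(i,j)$. By (A) and (B), a forward triple follows either a block vertex or another forward triple of the same cell. So $H$ must enter all $N^2$ sets $F_{ij}$, and can do so only from the $N^2$ block vertices. Hence it enters each $F_{ij}$ exactly once, say from $b_{ak}$, and covers it in one stretch. No edge leads from a $Y$-triple to an $X$-triple, so the $N-1$ forward $X$-triples come first, and (A) and (B) force the path
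\begin{equation}\label{eq-block}
b_{ak},\ X_{i,j,k+1},\dots,X_{i,j,k-1},\ Y_{i,j,k+1},\dots,Y_{i,j,k-1}.
\end{equation}
The backward triples are thus $X_{ijk}$ and $Y_{ijk}$, and $H$ also contains the paths
\begin{gather}
r_{ik},\ x_{ijk3},\ x_{ijk2},\ x_{ijk1},\ v_{ij},\label{eq-row}\\
c_{jk},\ y_{ijk3},\ y_{ijk2},\ y_{ijk1},\ w_{ij}.\label{eq-column}
\end{gather}
So if $S(i,j)=k$, the successors of $b_{ak}$, $r_{ik}$ and $c_{jk}$ all lie in triples of cell $(i,j)$. A vertex has only one successor on $H$, so no number is repeated in a block, row or column. Thus $S$ is valid.

Conversely, given a valid $S$, take the paths \eqref{eq-block}--\eqref{eq-column} for every cell, with $k=S(i,j)$. They partition the vertices other than $s$, $f$, the $t_i$ and the $d_j$. Start at $s$ and follow the paths \eqref{eq-block} in lexicographic order of $(a,k)$. Next follow the paths \eqref{eq-row} in order of $(i,k)$, visiting $t_i$ after row $i$. Then follow the paths \eqref{eq-column} in order of $(j,k)$, visiting $d_j$ after column $j$, and return to $s$ through $f$. The joining edges are all in (B) and (D), so this is a Hamiltonian cycle, and it encodes $S$.
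\end{proof}

The observations in the first paragraph of this proof, and the tour in the last, are essentially Haythorpe's. The count in the second paragraph replaces his tracing of the cycle, and needs no information about the order in which the block, row and column vertices are visited. To fix the number $k$ in cell $(i,j)$ of $G'$, it suffices by Theorem~\ref{thm-original} to delete the edges $b_{am}\to x_{i,j,m+1,1}$ with $m\ne k$.

\begin{thebibliography}{9}

\bibitem{bartlett} A. Bartlett, T. P. Chartier, A. N. Langville and T. D. Rankin. An integer programming model for the Sudoku problem. \emph{Journal of Online Mathematics and its Applications}, 8, Article 1798, 2008.

\bibitem{haythorpe} M. Haythorpe. Reducing the generalised Sudoku problem to the Hamiltonian cycle problem. \emph{AKCE International Journal of Graphs and Combinatorics}, 13:272--282, 2016. Section and theorem numbers refer to arXiv:1603.03019.

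\bibitem{jwz} A. Jacob, M. W{\l}odarczyk and M. Zehavi. Finding long directed cycles is hard even when DFVS is small or girth is large. arXiv:2308.06145, 2023.

\bibitem{karp} R. M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{lp} H. R. Lewis and C. H. Papadimitriou. \emph{Elements of the Theory of Computation}, second edition. Prentice Hall, 1998.

\bibitem{lynce} I. Lynce and J. Ouaknine. Sudoku as a SAT problem. In \emph{Proceedings of the 9th Symposium on Artificial Intelligence and Mathematics}, 2006.

\bibitem{noonbean} C. E. Noon and J. C. Bean. An efficient transformation of the generalized traveling salesman problem. \emph{INFOR}, 31(1):39--44, 1993.

\bibitem{simonis} H. Simonis. Sudoku as a constraint problem. In \emph{CP Workshop on Modelling and Reformulating Constraint Satisfaction Problems}, pages 13--27, 2005.

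\bibitem{yato} T. Yato and T. Seta. Complexity and completeness of finding another solution and its application to puzzles. \emph{IEICE Transactions on Fundamentals}, E86-A(5):1052--1060, 2003.

\end{thebibliography}

\end{document}
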